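# Private Alignment With the Same Outcome: Exact Online Simulation of Human Judgements

Claude

*Autonomous unpublished manuscript*

## Abstract

Private algorithms for learning from human feedback are usually designed one at a time, and each is shown to match the rate of a non-private counterpart. We give a single mechanism that protects the judgements used by *any* interactive learner without changing the distribution of its output. The mechanism replaces each human judgement by a synthetic one as it arrives. For linear rewards in dimension $d$, its answers to $n$ adaptively chosen queries have exactly the joint law of human answers, and they satisfy $\rho$-concentrated differential privacy. The cost is $O(d\log^2 n/\rho)$ additional judgements in expectation. For pairwise comparisons we prove a matching lower bound, for every feature map, once $n\ge(4d/\rho)^2$. Allowing a small error in total variation gives a dimension-free version, which covers smooth nonlinear reward models with overhead polylogarithmic in $n$. PAC learnability alone does not suffice for sublinear overhead.

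## 1 INTRODUCTION

Language models are aligned by asking people which of several responses they prefer. Their answers can disclose political views, medical conditions or confidential expertise, and a trained model can pass this information on. A basic question is how much alignment quality must be given up to protect them.

The paper *Aligning With Human Values Without Revealing Human Judgements* (henceforth AHV) argues that there need be no trade-off. For linear rewards, it gives a differentially private version of the pessimistic algorithm of Zhu et al. (2023) with the same asymptotic rate. It closes by asking about more general reward classes.

That result concerns one offline algorithm and one measure of performance. In practice, reinforcement learning from human feedback (RLHF) is often interactive: the current model generates the next comparisons, and the answers change the model. Many of the training procedures and evaluation criteria in use have no rate to match.

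We therefore take the absence of a trade-off literally. Can an arbitrary interactive learner be made private while the model it produces keeps *exactly the same distribution*? Randomized response fails because it biases the answers. Sampling from a privately fitted reward model fails because all answers share that model's estimation error. We show that the task is nevertheless possible, and we determine its cost.

### 1.1 OUR RESULTS

A *simulator* stands between the learner and the raters. Each of the learner's $n$ queries goes to one rater, as it would without privacy. The simulator reads the answer and must return a synthetic answer before the next query. It may also consult additional raters, and their expected number is its *overhead*. In this overview, the reward range and the number of possible answers are constants.

**Linear rewards.** Our main result covers pairwise comparisons, choices among $K$ responses, and comparisons of trajectories in an MDP.

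**Theorem 1.1.** *(Informal) For linear rewards in dimension $d$, there is a $\rho$-private simulator with overhead $O(d\log^2 n/\rho)$ under which every learner has exactly the output distribution it has with human raters.*

For $(\epsilon,\delta)$-differential privacy the overhead is $O(d\log^2 n\log(1/\delta)/\epsilon^2)$.

**Theorem 1.2.** *(Informal) For pairwise comparisons with any feature map of rank $d$, every exact $\rho$-private simulator has overhead $\Omega((d/\rho)\log^2(\rho n/d))$.*

**Beyond linear rewards.** A variant of the simulator only ever repeats queries that the learner has already asked.

**Theorem 1.3.** *(Informal) If total variation error $\eta$ is allowed, $d$ can be replaced by an effective dimension. Consequently every smooth parametric feedback model has a private simulator with overhead polylogarithmic in $n$. In contrast, a reward class of pseudo-dimension one can require overhead $\Omega(n)$.*

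**The idea.** The simulator holds a hidden Gaussian vector centred at the true reward parameter. In each round it adds the features of the human answer, resamples the answer conditionally on the sum, and subtracts the features of the resampled answer. The resampling does not require knowing the parameter. It restores the law of the hidden vector and leaves that vector independent of everything released, so adaptivity does no harm. Spreading the vector over a binary tree makes the process private. The additional raters are needed only to create the Gaussian.

**Scope.** We protect judgements, a guarantee often called label privacy, whereas AHV also protects prompts and responses. This restriction is unavoidable for arbitrary learners, since a learner can publish its own queries. Exactness requires raters who follow the reward model, as in the utility results of AHV. Privacy holds for arbitrary raters.

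## 2 PRELIMINARIES

**Notation.** We write $\|z\|_M^2=z^\top Mz$. Total variation distance is $\mathrm{TV}$, and $D_\alpha$ is the Rényi divergence of order $\alpha$. Logarithms are natural unless marked. Throughout, $n\ge2$ and $0<\rho\le1$. Algorithms use exact real arithmetic.

**Human feedback.** Queries come from a finite set $\mathcal X$, whose size enters none of our overhead bounds. A query $x$ has an answer set $A_x$ with $2\le|A_x|\le K$. For known features $\phi(x,a)\in\mathbb R^d$, put

$$P_\theta(a\mid x)=\frac{\exp\langle\theta,\phi(x,a)\rangle}{\sum_{b\in A_x}\exp\langle\theta,\phi(x,b)\rangle}.$$

A prompt with two responses gives the Bradley–Terry–Luce model. A prompt with $K$ responses gives the top choice of the Plackett–Luce model. In an MDP, an answer is a trajectory and its feature is the sum of its state-action features.

A *contrast* of $x$ is a vector $\phi(x,a)-\phi(x,a')$ with $a\ne a'$. Let $\mathcal Z$ be the set of all contrasts. Projecting onto their span changes no probabilities, so we assume that they span $\mathbb R^d$.

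**Assumption 2.1.** Raters answer independently according to $P_{\theta^*}$. For a known $R\ge1$, we have $|\langle\theta^*,z\rangle|\le R$ for all $z\in\mathcal Z$.

The assumptions $\|\phi\|_2\le L$ and $\|\theta^*\|_2\le B$ of AHV give $R=\max(1,2LB)$, or $R=\max(1,2HLB)$ for trajectories of length $H$. With $p_0=e^{-R}/K$, every answer has probability in $[p_0,1-p_0]$.

**Learners and simulators.** A rater is a function $h$ with $h(x)\in A_x$. A dataset $\mathcal D$ consists of *main* raters $h_1,\dots,h_n$ and a countable indexed family of *auxiliary* raters. Each rater is consulted at most once.

In round $t$ the learner chooses $x_t$, using its own randomness and the earlier rounds. The simulator reads $y_t=h_t(x_t)$, may put any queries to auxiliary raters, and returns $\tilde y_t\in A_{x_t}$. The learner sees only the *transcript* $(x_t,\tilde y_t)_{t\le n}$.

**Definition 2.2.** A simulator has *error* $\eta$ if, for every learner and every admissible reward, its transcript is within total variation $\eta$ of the transcript the learner would obtain from the main raters directly. It is *exact* if $\eta=0$. Its *overhead* is the supremum, over learners and admissible rewards, of the expected number of auxiliary raters consulted.

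### 2.1 DIFFERENTIAL PRIVACY

We use zero-concentrated differential privacy (Bun and Steinke, 2016).

**Definition 2.3.** A mechanism is *$\rho$-private* if its output laws on any two datasets differing in one rater satisfy $D_\alpha\le\rho\alpha$ for all $\alpha>1$. A simulator is $\rho$-private if its transcript is, for every learner.

A computation that does not halt counts as an output $\bot$ that ends the transcript. For our algorithms this has probability zero under Assumption 2.1.

We use the following facts from Bun and Steinke (2016).

- Post-processing does not increase $D_\alpha$.
- If two processes make successive draws, and the $i$th conditional laws have divergence at most $e_i$ for every history, then the joint laws have divergence at most $\sum_i e_i$.
- $D_\alpha(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(\mu',\Sigma))=\frac\alpha2\|\mu-\mu'\|_{\Sigma^{-1}}^2$.
- $\rho$-privacy implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy.

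## 3 RELATED WORK

**Private learning from preferences:** Besides AHV, private reward estimation and policy learning are studied by Chowdhury et al. (2024), Wu et al. (2025) and Cho and Sun (2026). Saha and Asi (2024) treat dueling bandits. These works bound the error or regret of particular algorithms. Gao and Yang (2026) generate synthetic comparisons after privately fitting rewards.

**Private sampling:** The closest objective is private sampling (Raskhodnikova et al., 2021). Cheu and Nayak (2025) produce $n$ samples from a $k$-ary distribution, with joint error $\eta$, from $O(nk\log(1/\delta)/(\eta\epsilon^2))$ real samples. Zare Moayedi et al. (2026) use conditional resampling for optimal Gaussian multi-sampling, and Afzali et al. (2026) give samplers for all learnable distribution classes. Awan and Cai (2020) give asymptotic guarantees for parametric models. These methods receive a complete sample before producing output. To our knowledge, no earlier private mechanism answers adaptive queries with exactly the right law at sublinear overhead.

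**Borrowed techniques:** Resampling given a noisy sufficient statistic is related to co-sufficient sampling (Barber and Janson, 2022). Our invariant resembles Burke's theorem for queues (Burke, 1956) and the Gaussian fixed-point walk of Liu et al. (2022). The tree comes from continual counting (Dwork et al., 2010; Chan et al., 2011). Algorithm 1 combines shuffled randomized response (Cheu et al., 2019), a Bernoulli factory (Huber, 2016) and Poisson rejection (Beskos et al., 2006). The lower bound uses a correlation argument in the style of score attacks (Cai et al., 2023), with the spectrum of the counting matrix as in Henzinger et al. (2023).

## 4 EXACT PRIVATE RLHF FOR LINEAR REWARDS

### 4.1 GAUSSIAN MEASUREMENTS

We first turn discrete judgements into a private measurement that is exactly Gaussian. Below, $p=P_{\theta^*}(a\mid x)$ is unknown to the algorithm. Bits are generated on demand and never reused.

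---

**Algorithm 1** Private Gaussian measurement

**Input:** Query $x$, answer $a$, variance $0<v\le\rho$. Put $\tau=1-p_0/2$ and $\beta=\log(2/p_0)$.

1. *Raw bits.* Put $x$ to a new block of $k=\lceil20/\rho\rceil$ auxiliary raters and record the bits $\mathbf 1[h(x)\ne a]$. Independently replace each by a fair bit with probability $1/2$. Permute the block uniformly.
2. *Amplified bits.* Convert raw bits into bits of mean $(1-p)/\tau$, as described in Section A.1.
3. *Logarithmic bits.* Draw $j\ge1$ with probability $\tau^j/(j\beta)$ and take the product of $j$ amplified bits.
4. Draw $g$ with density proportional to $\exp(-g^2/2+\max(-g,0))$. Draw a $\mathrm{Poisson}(|g|)$ number of logarithmic bits, and accept $g$ if all of them equal $\mathbf 1[g<0]$. Repeat until $N=\lceil\beta^2/v\rceil$ values are accepted.
5. **return** $\beta$ times their average, plus independent $\mathcal N(0,v-\beta^2/N)$ noise.

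---

**Lemma 4.1.** *Algorithm 1 is $\rho$-private. Under Assumption 2.1 it returns an exact sample of $\mathcal N(\log p,v)$ and consults $O(p_0^{-4}/v)$ raters in expectation.*

Section A.1 contains the proof. Each call to Algorithm 1 has its own sequence of auxiliary raters.

### 4.2 THE SIMULATOR

Set

$$\ell=\lceil\log_2n\rceil+1,\qquad v=\frac{\rho}{2\ell^2}.$$

Each round lies in exactly $\ell$ dyadic subintervals of $\{1,\dots,2^{\ell-1}\}$. The simulator stores a matrix $\Lambda$, a register $U\in\mathbb R^d$, and a register $U_I\in\mathbb R^d$ for each currently open dyadic interval $I$.

For a contrast $z=\phi(x,a)-\phi(x,a')$, the operation **Calibrate**$(z)$ runs Algorithm 1 on $(x,a)$ and on $(x,a')$, each with variance $v/2$. Let $g$ be the first output minus the second. The operation then updates

$$\Lambda\leftarrow\Lambda+zz^\top/v,\qquad U\leftarrow U+gz/v,\qquad U_I\leftarrow U_I+g_Iz/v,$$

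with a fresh $g_I\sim\mathcal N(0,v/\ell)$ for each open interval.

A *spanner* is a list $z_1,\dots,z_{2d}\in\mathcal Z$ such that $M=\sum_jz_jz_j^\top$ is invertible and $\|z\|_{M^{-1}}\le1$ for all $z\in\mathcal Z$. One always exists (Lemma A.2), and finding it uses no judgements.

---

**Algorithm 2** Private simulation of human raters

**Initialization:** Set $\Lambda=0$ and $U=0$. Calibrate each member of a spanner.

**For** $t=1,\dots,n$:

1. Receive $x_t$. While some contrast $z$ of $x_t$ has $\|z\|_{\Lambda^{-1}}^2>v$, calibrate the first such contrast in a fixed order.
2. For each dyadic $I$ starting at $t$, open $U_I$ with a fresh draw $G_I\sim\mathcal N(0,\Lambda/\ell)$.
3. Read $y_t$. Add $\phi(x_t,y_t)$ to $U$, and add $\phi(x_t,y_t)/\ell$ to each open $U_I$.
4. Put $\tilde\theta_t=\Lambda^{-1}(U+\sum_{I\ni t}U_I)$. **Output** $\tilde y_t=a$ with probability proportional to
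$$\exp\left(\langle\tilde\theta_t,\phi(x_t,a)\rangle-\|\phi(x_t,a)\|_{\Lambda^{-1}}^2\right).$$
5. Subtract $\phi(x_t,\tilde y_t)$ from $U$, and subtract $\phi(x_t,\tilde y_t)/\ell$ from each open $U_I$. Close the intervals ending at $t$.

---

With this initialization the loop in step 1 never runs. It is used in Section 5. After initialization, each round takes time polynomial in $d$, $K$ and $\log n$.

**Theorem 4.2.** *Algorithm 2 is $\rho$-private. Under Assumption 2.1 it is exact, with overhead*

$$O\left((Ke^R)^4\,\frac{d\log^2n}{\rho}\right).$$

Sections A.2 and A.3 contain the proof.

It follows that every guarantee of the learner, in expectation or with high probability, remains true with the same constants. For example, the suboptimality bounds of Zhu et al. (2023) for pairwise and trajectory comparisons hold with no privacy term.

Similarly, fix $R$ and consider linear dueling bandits with bounded regret per comparison. Any algorithm with expected regret $\mathrm{Reg}(n)$ becomes private with expected regret $\mathrm{Reg}(n)+O(d\log^2n/\rho)$, counting the auxiliary comparisons. The privacy term of Saha and Asi (2024) is $\widetilde O(d^6/\epsilon)$, under the stronger requirement of pure differential privacy.

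### 4.3 OPTIMALITY

**Theorem 4.3.** *Suppose every query has two answers, and $n\ge4d/\rho$. Every $\rho$-private simulator that is exact for all $\theta^*$ in a neighbourhood of $0$ has overhead at least*

$$\frac{d}{400\rho}\log^2\left(1+\frac{\rho n}{4d}\right).$$

*The same holds for $(\epsilon,\delta)$-differentially private simulators, with $\rho=\epsilon^2+\delta\le1/4$.*

Section B contains the proof. Thus, for pairwise comparisons with fixed $R$ and $n\ge(4d/\rho)^2$, the optimal overhead of exact $\rho$-private simulation is $\Theta(d\log^2n/\rho)$ for every feature map.

## 5 PRIVATE RLHF BEYOND LINEAR REWARDS

A spanner requires knowing all possible queries, and its size grows with $d$. A small error removes both requirements. Suppose $\|\theta^*\|_2\le B$, and replace the initialization of Algorithm 2 by

$$\Lambda=(\eta/B)^2I,\qquad U\sim\mathcal N(0,\Lambda).\tag{1}$$

Let $d_{\rm eff}(\gamma)$ be the largest $r\ge0$ for which some $z_1,\dots,z_r\in\mathcal Z$ satisfy

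$$\det\Big(I+\gamma\sum_{i\le r}z_iz_i^\top\Big)\ge2^r.$$

This is a version of the critical information gain (Du et al., 2021). If $\|\phi\|_2\le L$, the determinant is at most $(1+4\gamma L^2r/d)^d$, so $d_{\rm eff}(\gamma)=O(d\log(2+\gamma L^2))$. For kernel features it can be bounded independently of $d$.

**Theorem 5.1.** *With initialization (1), Algorithm 2 is $\rho$-private, and auxiliary raters receive only queries that the learner has already asked. Under Assumption 2.1 and $\|\theta^*\|_2\le B$, it has error at most $\eta$ and overhead*

$$O\left((Ke^R)^4\,\frac{\ell^2}{\rho}\;d_{\rm eff}\!\left(\frac{2B^2\ell^2}{\eta^2\rho}\right)\right).$$

Every smooth nonlinear model has a linear representation of small effective dimension, which gives the following.

**Theorem 5.2.** *Let raters answer independently according to a model $P_\omega(a\mid x)$ with unknown $\omega\in[0,1]^D$. Suppose each $\log P_\omega(a\mid x)$ extends smoothly to $\omega\in[-1,2]^D$, with its partial derivatives of each order $j\ge0$ bounded by $C_j$, uniformly in $x$ and $a$. For all $\nu>0$ and $\eta\in(0,1)$, there is a $\rho$-private simulator with error $\eta$ and overhead at most*

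$$C\,\eta^{-2\nu}\left(\ell^2/\rho\right)^{1+\nu},$$

*where $C$ depends only on $\nu$, $D$, $K$ and $(C_j)$.*

No identifiability is required. The theorem applies to reward networks with smooth activations and bounded weights and inputs. It also applies to full Plackett–Luce rankings, taking the answers to be permutations. We do not claim that $C$ is polynomial in $D$.

Some structure beyond PAC learnability is necessary.

**Proposition 5.3.** *Take $n$ distinct pairwise queries. Consider the class in which the reward difference is $1$ on at most one query and $0$ on the others, which has pseudo-dimension one. Every $\rho$-private simulator with error at most $1/40$ has overhead greater than $n/100$.*

Section C contains all three proofs.

## 6 CONCLUSION AND OPEN PROBLEMS

With linear rewards, human judgements can be protected without changing the distribution of the aligned model, whatever the training procedure. For pairwise comparisons and large $n$, the price is $\Theta(d\log^2n/\rho)$ additional judgements.

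Our simulators choose or repeat queries, and we do not know the optimal overhead when additional data can only be collected passively. The best dependence on the reward range, and on the number of parameters of a nonlinear model, also remains open.

## A PROOFS FOR LINEAR REWARDS

### A.1 GAUSSIAN MEASUREMENTS

Privacy amplification by shuffling is well known. We prove the form that we need.

**Lemma A.1.** *One block of raw bits is $(20/k)$-private.*

*Proof.* Write bits as signs, and suppose the two inputs differ in position 1. Reveal which other positions were replaced by fair signs. Let $\xi$ be the average over those positions and position 1, and let $F\sim1+\mathrm{Bin}(k-1,1/2)$ be the number of signs averaged. The permuted block is a post-processing of the revealed set and $\xi$.

Take expectations under the reference law in which position 1 is also fair. The two laws to be compared have densities $1\pm\xi/2$ relative to it. Put $b=\operatorname{artanh}(\xi/2)$, so that $|b|\le|\xi|$ and $1\pm\xi/2=e^{\pm b}/\cosh b$. By the symmetry of $\xi$,

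$$e^{(\alpha-1)D_\alpha}=\mathbb E\,\frac{\cosh((2\alpha-1)b)}{\cosh b}\le\mathbb E\cosh(c\xi),\qquad c^2=4\alpha(\alpha-1).$$

Here we used $\cosh\sqrt{u^2+w^2}\le\cosh u\cosh w$, which holds because $\log\cosh\sqrt t$ is concave and vanishes at $0$.

For $0\le s\le1$, Hoeffding's inequality gives

$$\mathbb P(|\xi|>s)\le2\,\mathbb Ee^{-Fs^2/2}\le2\left(\frac{1+e^{-s^2/2}}2\right)^k\le2e^{-ks^2/5}.$$

Since $|\xi|\le1$, integration gives $\mathbb E\xi^{2j}\le2\,j!\,(5/k)^j$. Using $2(j!)^2\le(2j)!$ for $j\ge1$, we obtain $\mathbb E\cosh(c\xi)\le e^{5c^2/k}$. Hence $D_\alpha\le20\alpha/k$. $\square$

We use the following theorem of Huber (2016). *Given $C>1$ and $\zeta\in(0,1)$, there is an algorithm that reads independent bits of any unknown mean $q$ with $Cq\le1-\zeta$ and returns a bit of mean exactly $Cq$. It reads at most $9.5C/\zeta$ bits in expectation.*

*Proof of Lemma 4.1.* The output, including $\bot$, is a post-processing of the infinite sequence of independent raw blocks. One rater affects one block, so Lemma A.1 gives privacy.

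**Amplified bits.** Under the model, raw bits are independent with mean $q=1/4+(1-p)/2$. Put $b=1/4+\tau/2$. Multiply the mean by $1/b$, complement the bit, multiply the mean by $2b/\tau$, and complement again. The resulting mean is

$$1-\frac{2(b-q)}{\tau}=\frac{1-p}{\tau}.$$

Both multipliers lie in $(1,2)$. Since $p\in[p_0,1-p_0]$, the two products are at most $1-p_0/3$ and $1-p_0$. Huber's theorem therefore applies, at a total expected cost of $O(p_0^{-2})$ raw bits. Here and below, expected costs multiply by Wald's identity.

**Logarithmic bits.** The weights $\tau^j/(j\beta)$ sum to one. A logarithmic bit has mean

$$c=\sum_{j\ge1}\frac{(1-p)^j}{j\beta}=-\frac{\log p}{\beta},$$

and uses at most $2/(p_0\beta)$ amplified bits in expectation.

**Rejection.** A proposal $g\ge0$ is accepted with probability $e^{-cg}$, and a proposal $g<0$ with probability $e^{-(1-c)|g|}$. In both cases the unnormalized proposal density times this probability is $e^{-g^2/2-cg}$. Accepted values are therefore independent $\mathcal N(-c,1)$ variables, and step 5 returns $\mathcal N(\log p,v)$.

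The acceptance probability is at least $1/(1+\sqrt e)$, and a proposal uses $O(1)$ logarithmic bits in expectation. The expected number of raters is thus at most $k+O(\beta p_0^{-3}/v)=O(p_0^{-4}/v)$. $\square$

### A.2 EXACTNESS

The existence of a spanner follows from a known exchange argument (Bhaskara et al., 2023).

**Lemma A.2.** *A spanner exists.*

*Proof.* Choose $z_1,\dots,z_{2d}\in\mathcal Z$, allowing repetitions, to maximize $\det M$. The maximum is positive. Fix $z\in\mathcal Z$, and put $u=\|z\|_{M^{-1}}^2$ and $u_j=\|z_j\|_{M^{-1}}^2$. Replacing $z_j$ by $z$ multiplies the determinant by

$$(1+u)(1-u_j)+(z^\top M^{-1}z_j)^2\le1.$$

Summing over $j$ and using $\sum_ju_j=d$ gives $(1+u)d+u\le2d$. Hence $u<1$. $\square$

The next lemma is the identity behind steps 3–5 of Algorithm 2.

**Lemma A.3.** *Let $W\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, and let $(\psi_a)$ be finitely many vectors. Independently of $W$, draw $y$ with $\mathbb P(y=a)\propto e^{\langle\mu,\psi_a\rangle}$. Put $W^+=W+\Sigma\psi_y$, and draw $\tilde y$ with*

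$$\mathbb P(\tilde y=a\mid W^+,y)\propto\exp\left(\langle W^+,\psi_a\rangle-\tfrac12\|\psi_a\|_\Sigma^2\right).$$

*Then $(W^+-\Sigma\psi_{\tilde y},\tilde y)$ has the same law as $(W,y)$. In particular, its two components are independent.*

*Proof.* The joint density of $(W^+,y)$ at $(w,a)$ is proportional to

$$e^{\langle\mu,\psi_a\rangle-\frac12\|w-\Sigma\psi_a-\mu\|_{\Sigma^{-1}}^2}
=e^{-\frac12\|w-\mu\|_{\Sigma^{-1}}^2}\;e^{\langle w,\psi_a\rangle-\frac12\|\psi_a\|_\Sigma^2}.$$

So $\tilde y$ is drawn from the conditional law of $y$ given $W^+$, and $(W^+,\tilde y)$ has the same law as $(W^+,y)$. Apply the map $(w,a)\mapsto(w-\Sigma\psi_a,a)$ to both pairs. $\square$

**Lemma A.4.** *Suppose Algorithm 2 starts round 1 with a fixed $\Lambda\succ0$ and with $U\sim\mathcal N(\Lambda\theta^*,\Lambda)$, independent of the learner and of the unused raters. Under Assumption 2.1 it is exact.*

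*Proof.* Fix the learner's randomness. Each query is then determined by the previous synthetic answers, and $\Lambda$ is determined by the queries. We prove the following invariant, which holds except during steps 3–5. *Conditionally on the transcript so far, the registers are independent, with*

$$U\sim\mathcal N(\Lambda\theta^*,\Lambda),\qquad U_I\sim\mathcal N(0,\Lambda/\ell).\tag{2}$$

In Calibrate$(z)$, Lemma 4.1 gives $g\sim\mathcal N(\langle\theta^*,z\rangle,v)$, conditionally independent of the registers. The increment of $U$ is therefore $\mathcal N(zz^\top\theta^*/v,\,zz^\top/v)$, and that of $U_I$ is $\mathcal N(0,zz^\top/(v\ell))$. So (2) holds with the updated $\Lambda$. Opening and closing registers also preserve (2).

For steps 3–5, stack $U$ and the $\ell$ open registers into a vector $W$. Write $\phi_a=\phi(x_t,a)$ and set

$$\mu=(\Lambda\theta^*,0,\dots,0),\quad\Sigma=\operatorname{diag}(\Lambda,\Lambda/\ell,\dots,\Lambda/\ell),\quad\psi_a=(\Lambda^{-1}\phi_a,\dots,\Lambda^{-1}\phi_a).$$

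Then $\langle\mu,\psi_a\rangle=\langle\theta^*,\phi_a\rangle$, so the fresh answer $y_t$ has the law required by Lemma A.3. Moreover,

$$\Sigma\psi_a=(\phi_a,\phi_a/\ell,\dots,\phi_a/\ell),\qquad\langle W^+,\psi_a\rangle=\langle\tilde\theta_t,\phi_a\rangle,\qquad\tfrac12\|\psi_a\|_\Sigma^2=\|\phi_a\|_{\Lambda^{-1}}^2.$$

Steps 3–5 are thus exactly the operation of Lemma A.3. Given the earlier transcript, $\tilde y_t$ has law $P_{\theta^*}(\cdot\mid x_t)$, and the updated registers have law (2) independently of $\tilde y_t$. This proves the invariant.

Each synthetic answer therefore has the same conditional law as a human answer, so the transcripts have the same law. $\square$

### A.3 PRIVACY

**Lemma A.5.** *With either initialization, Algorithm 2 is $\rho$-private.*

*Proof.* Fix a learner and datasets $\mathcal D,\mathcal D'$ differing in one rater.

**An auxiliary rater.** The rater belongs to a single call of Algorithm 1. Given the history, only the output law of that call differs between the two runs. Lemma 4.1 and composition give the claim.

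**The main rater of round $s$.** Put

$$z=\phi(x_s,h'_s(x_s))-\phi(x_s,h_s(x_s)).$$

This vector is determined once $x_s$ is received. After step 1 of round $s$ we have $\|z\|_{\Lambda^{-1}}^2\le v$. The inequality persists because $\Lambda$ only increases.

Define

$$\kappa(r,t)=1+\frac{\#\{I\text{ dyadic}:r,t\in I\}}{\ell}\le2.$$

In step 4 of round $t$,

$$\Lambda\tilde\theta_t=E_t+\sum_{I\ni t}G_I+\sum_{r\le t}\kappa(r,t)\phi(x_r,y_r)-\sum_{r<t}\kappa(r,t)\phi(x_r,\tilde y_r),\tag{3}$$

where $E_t$ collects the initial value of $U$ and the calibration increments of the current registers. Given the same random draws and the same earlier transcript, changing $\mathcal D$ to $\mathcal D'$ adds $\kappa(s,t)z$ to (3) for $t\ge s$, and nothing for $t<s$.

Partition $\{s,\dots,2^{\ell-1}\}$ into $\{s\}$ and the right siblings of those dyadic intervals that contain $s$ and are left children. There are at most $\ell$ parts. On each part $J$, the function $\kappa(s,\cdot)$ is a constant $\kappa_J\le2$. Each corresponding $G_J$ is drawn, if at all, after step 1 of round $s$.

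By (3) and induction on $t$, the transcript on $\mathcal D'$ has the same law as the transcript on $\mathcal D$ when each of these $G_J$ is drawn from $\mathcal N(\kappa_Jz,\Lambda/\ell)$ in place of $\mathcal N(0,\Lambda/\ell)$. For every history, the divergence between these two laws is

$$\frac\alpha2\,\kappa_J^2\,\ell\,\|z\|_{\Lambda^{-1}}^2\le2\alpha\ell v.$$

All other conditional laws agree. Composition bounds the total divergence by $2\alpha\ell^2v=\alpha\rho$. $\square$

*Proof of Theorem 4.2.* Privacy is Lemma A.5. By Lemma 4.1, initialization gives $\Lambda=M/v$ and $U\sim\mathcal N(\Lambda\theta^*,\Lambda)$, so Lemma A.4 gives exactness.

Every contrast then satisfies $\|z\|_{\Lambda^{-1}}^2\le v$, so no further calibration occurs. The $4d$ calls to Algorithm 1 consult $O(p_0^{-4}d/v)$ raters in expectation, which is the stated bound. $\square$

## B PROOF OF THE LOWER BOUND

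We show that exactness forces the synthetic answers to track running sums of the real ones, and that privacy limits how closely they can do so.

### B.1 EXACT SIMULATORS TRACK RUNNING SUMS

Encode answers as $\pm1$, so that $P_\theta(y\mid x)=1/(1+e^{-y\langle\theta,z_x\rangle})$ for a contrast $z_x$. Choose a spanner, with signs chosen so that each member has the form $z_x$. After a linear change of coordinates, $M=I$ and $\|z_x\|_2\le1$ for all $x$.

Put $T=\lfloor n/(2d)\rfloor$, so that $T\ge n/(4d)\ge1/\rho$. The learner cycles $T$ times through the $2d$ spanner queries, and we ignore any later rounds. For $i\le T$, let $S_i$, $\tilde S_i$ and $V_i$ be the sums of $yz_x$ over the main, synthetic and auxiliary answers up to the end of cycle $i$.

Expectations are under $\theta^*=0$ unless marked. Let $m$ be the expected number of auxiliary raters consulted, which we may assume is finite.

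**Lemma B.1.** *For every $i\le T$, $\mathbb E\|S_i-\tilde S_i\|_2^2\le4m$.*

*Proof.* Fix a unit vector $e$ and a small $u>0$. The likelihood ratio of one answer under $\theta=2ue$ against $\theta=0$ is

$$\frac{\exp(uy\langle e,z_x\rangle)}{\cosh(u\langle e,z_x\rangle)}.$$

Let $\mathcal L$ be the product of these ratios over all real answers up to the end of cycle $i$. Let $\tilde{\mathcal L}$ be the corresponding product over the synthetic answers. A change of measure, followed by exactness at $2ue$, gives

$$\mathbb E[\mathcal L/\tilde{\mathcal L}]\le\mathbb E_{2ue}[1/\tilde{\mathcal L}]=1.$$

The main and synthetic answers concern the same queries, so their denominators cancel:

$$\Delta_u:=\log(\mathcal L/\tilde{\mathcal L})=u\langle e,S_i+V_i-\tilde S_i\rangle-\sum_{\rm aux}\log\cosh(u\langle e,z_x\rangle).$$

Put $Q(e)=\mathbb E\sum_{\rm aux}\langle e,z_x\rangle^2$. Optional stopping gives $\mathbb EV_i=0$ and $\mathbb E\langle e,V_i\rangle^2=Q(e)$. Also $\mathbb ES_i=0$, and exactness at $0$ gives $\mathbb E\tilde S_i=0$. Since $\log\cosh t\le t^2/2$, we obtain

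$$\mathbb E[\exp(\Delta_u)-1-\Delta_u]\le u^2Q(e)/2.$$

The integrand is nonnegative. Divide by $u^2$ and let $u\to0$. Fatou's lemma gives

$$\mathbb E\langle e,S_i+V_i-\tilde S_i\rangle^2\le Q(e).$$

By the triangle inequality in $L^2$, $\mathbb E\langle e,S_i-\tilde S_i\rangle^2\le4Q(e)$. Sum over an orthonormal basis and use $\|z_x\|_2\le1$. $\square$

### B.2 PRIVATE MECHANISMS CANNOT TRACK THEM CLOSELY

**Lemma B.2.** *Let $y$ be uniform on $\{\pm1\}^N$, and let $O$ be the finite-valued output of a $\rho$-private mechanism on $y$. Let $A$ have singular values $s_1\ge s_2\ge\cdots$. For every function $f$ and every $k\le\operatorname{rank}A$,*

$$\mathbb E\|Ay-f(O)\|_2^2\ge\frac{(s_1+\dots+s_k)^2}{k+4\rho N}.$$

*This also holds under $(\epsilon,\delta)$-differential privacy, with $\rho=\epsilon^2+\delta\le1/4$.*

*Proof.* Put $b_t=\mathbb E[y_t\mid y_{-t},O]$ and $c_t=1-\mathbb Eb_t^2$. We first show that

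$$1/c_t-1\le4\rho.\tag{4}$$

Condition on $y_{-t}$, and let $p_\pm$ be the output laws for $y_t=\pm1$. Then $b_t=(p_+-p_-)/(p_++p_-)$. Jensen's inequality and $D_2\le2\rho$ give

$$\mathbb E[1-b_t^2\mid y_{-t}]=\sum_op_+(o)\,\frac{2}{1+p_+(o)/p_-(o)}\ge\frac2{1+e^{2\rho}}.$$

This proves (4), since $(e^{2\rho}-1)/2\le4\rho$ for $\rho\le1$.

Under $(\epsilon,\delta)$-privacy, outputs with $|\log(p_+/p_-)|\le2\epsilon$ have $b_t^2\le\epsilon^2$. On the set where $p_+>e^{2\epsilon}p_-$ we have $p_+-p_-\le2(p_+-e^\epsilon p_-)$, so this set contributes at most $\delta$ to $\mathbb Eb_t^2$. The same holds with the signs exchanged. Hence $\mathbb Eb_t^2\le2\rho\le1/2$, which again gives (4).

Now put $w_t=(y_t-b_t)/c_t$. This variable is orthogonal to every function of $(y_{-t},O)$, and it satisfies $\mathbb Ew_ty_t=1$ and $\mathbb Ew_t^2=1/c_t$. Therefore

$$\mathbb E[yw^\top]=I,\qquad\mathbb E[f(O)w^\top]=0,\qquad\mathbb E\|w-y\|_2^2\le4\rho N.$$

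Let $\Pi=\sum_{j\le k}u_jv_j^\top$, where $u_j,v_j$ are the leading left and right singular vectors of $A$. Then

$$\mathbb E\langle Ay-f(O),\Pi w\rangle=\operatorname{tr}(A^\top\Pi)=s_1+\dots+s_k.$$

Since $w-y$ is uncorrelated with $y$, we have $\mathbb E\|\Pi w\|_2^2\le k+4\rho N$. The Cauchy–Schwarz inequality finishes the proof. $\square$

*Proof of Theorem 4.3.* Under $\theta^*=0$, the first $N=2dT$ main answers form a uniform sign vector $y$. Treating the auxiliary raters as independent internal randomness, the synthetic answers of these rounds are a private function of $y$.

The stacked vector $(S_1,\dots,S_T)$ equals $(P\otimes Z)y$. Here $P$ is the $T\times T$ lower-triangular matrix of ones, and $Z=[z_1\cdots z_{2d}]$ satisfies $ZZ^\top=I$. The singular values of $P$ are (see Henzinger et al., 2023)

$$\left(2\sin\frac{(2i-1)\pi}{4T+2}\right)^{-1}\ge\frac{T}{\pi i},\qquad i=1,\dots,T,$$

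and each occurs $d$ times in $P\otimes Z$.

Take $k=d\lceil\rho T\rceil\le\min(dT,2d\rho T)$. The largest $k$ singular values sum to at least $(dT/\pi)\log(1+\rho T)$. Lemmas B.1 and B.2 give

$$4mT\ge\frac{(dT/\pi)^2\log^2(1+\rho T)}{10d\rho T}.$$

The theorem follows from $40\pi^2<400$ and $T\ge n/(4d)$. $\square$

## C PROOFS BEYOND LINEAR REWARDS

### C.1 EFFECTIVE DIMENSION

*Proof of Theorem 5.1.* Privacy is Lemma A.5. Calibration uses only the current query.

Had $U$ been drawn from $\mathcal N(\Lambda\theta^*,\Lambda)$, Lemma A.4 would give exactness. By Pinsker's inequality, that law is within total variation $\eta\|\theta^*\|_2/(2B)\le\eta$ of the law in (1). The same bound passes to the transcripts.

Each calibration multiplies $\det\Lambda$ by $1+\|z\|_{\Lambda^{-1}}^2/v>2$. After $r$ calibrations,

$$\det\Big(I+\frac{B^2}{\eta^2v}\sum_{i\le r}z_iz_i^\top\Big)\ge2^r.$$

Thus $r\le d_{\rm eff}(B^2/(\eta^2v))$ on every run. Each calibration has conditional expected cost $O(p_0^{-4}/v)$. $\square$

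### C.2 SMOOTH MODELS

*Proof of Theorem 5.2.* Multiply each $\log P_\omega(a\mid x)$ by a fixed smooth cutoff that equals $1$ on $[0,1]^D$ and is supported inside $(-1,2)^D$. Expand the product in a real Fourier series of period $3$. On $[0,1]^D$ this gives

$$\log P_\omega(a\mid x)=\sum_{j\ge1}c_j(x,a)e_j(\omega),$$

where the sines and cosines $e_j$ are ordered by increasing frequency and $|e_j|\le1$. The $j$th frequency has size of order $j^{1/D}$. Integration by parts therefore gives $|c_j(x,a)|\le C'_sj^{-s-1}$ for every $s\ge1$, uniformly in $x$ and $a$.

Put $\theta_j=e_j(\omega)/j$ and $\phi_j(x,a)=jc_j(x,a)$. This is a linear model with $\|\theta\|_2\le2$ and $R=\max(1,C_0)$. Since $\mathcal X$ is finite, we may project onto the finite-dimensional span of the contrasts and apply Theorem 5.1.

The $j$th Fourier coordinate of a contrast is at most $2C'_sj^{-s}$ in absolute value. Apply Hadamard's inequality to finite coordinate truncations and pass to the limit. This gives

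$$\log\det\Big(I+\gamma\sum_{i\le r}z_iz_i^\top\Big)\le\sum_{j\ge1}\log\left(1+4(C'_s)^2\gamma r\,j^{-2s}\right)\le C''_s(\gamma r)^{1/(2s)},$$

where the last step bounds the sum by the integral over $(0,\infty)$. Hence $d_{\rm eff}(\gamma)=O(\gamma^{1/(2s-1)})$. Choose $s$ with $1/(2s-1)\le\nu$ and substitute $\gamma=8\ell^2/(\eta^2\rho)$. $\square$

### C.3 PAC LEARNABILITY IS NOT SUFFICIENT

*Proof of Proposition 5.3.* Let the learner ask $x_1,\dots,x_n$ in order. Suppose the simulator has error $\eta$ and overhead at most $n/100$. Under the zero reward, some $x_t$ is put to an auxiliary rater with probability at most $1/100$.

We move in two steps to the reward whose difference is $1$ at $x_t$.

First change the auxiliary raters. This changes the transcript law by at most $1/100$ in total variation.

Then change the main raters, of whom only rater $t$ is affected. The probability that $y_t=1$ increases by $\Delta=1/(1+e^{-1})-1/2>0.231$. By privacy and Pinsker's inequality, the transcript laws given $y_t=1$ and $y_t=-1$ are within total variation $\sqrt{\rho/2}\le1/\sqrt2$. So this step changes the transcript law by at most $\Delta/\sqrt2$.

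Accuracy requires $\mathbb P(\tilde y_t=1)$ to increase by at least $\Delta-2\eta$. Therefore

$$2\eta\ge(1-1/\sqrt2)\Delta-1/100>1/20,$$

and so $\eta>1/40$. $\square$
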